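\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\cN}{{\mathcal N}}

\begin{document}

\begin{center}
{\bf A SHORT PROOF AND A CORRECTION OF THE LIMIT THEOREM\\
FOR BIAS-REDUCED WEIBULL TAIL QUANTILE ESTIMATORS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.} {\it Diebolt, Gardes, Girard and Guillou stated a central limit
theorem for a least-squares estimator of extreme quantiles of Weibull
tail-distributions. As printed, the theorem is false, because a centering term is
missing. We prove it with this term restored, under the original hypotheses and with
the original rates and variances. The printed conclusion holds exactly when an
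explicit deterministic sequence tends to zero, as it does for Gamma and absolute
Gaussian distributions. The proof is short and self-contained. It rests on one
summation by parts and one application of Lindeberg's theorem.}

\section{Introduction}

Consider the order statistics $X_{1,n}\le\dots\le X_{n,n}$ of $n$ independent
observations from a Weibull tail-distribution $F$. Thus $H=-\log(1-F)$ has a
generalized inverse of the form
\begin{equation}\label{model}
H^{-1}(x)=x^\theta\ell(x),\qquad \theta>0,\quad \ell \text{ slowly varying at infinity}.
\end{equation}
The target is the quantile $x_{p_n}=H^{-1}(\log(1/p_n))$, where $p_n\to0$.
Throughout, $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$, and we write
$$
L=\log(n/k),\qquad \tau_n=\log(1/p_n)/L,\qquad K_\rho(w)=\int_1^w s^{\rho-1}\,ds .
$$
Beirlant et al.\ (1996) estimate $x_{p_n}$ by multiplying $X_{n-k+1,n}$ by an
estimate of $\tau_n^\theta$. This method is analysed in Gardes and Girard (2005),
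and the subject is surveyed in Gardes and Girard (2013). Its bias comes from the
variation of $\ell$, which is described by the following condition.

\medskip\noindent
{\bf Assumption $(R_\ell(b,\rho))$.} {\it For some $\rho<0$, some function $b$
vanishing at infinity, and every $A>1$,
$$
\frac{\log\ell(wx)-\log\ell(x)}{b(x)K_\rho(w)}\longrightarrow1
\quad\text{as }x\to\infty,\text{ uniformly in }w\in(1,A].
$$}

\noindent
Diebolt et al.\ (2008a, 2008b) treat the case of a large bias,
\begin{equation}\label{slow}
x|b(x)|\to\infty\quad\text{as }x\to\infty,
\end{equation}
by adapting the regression method of Beirlant et al.\ (1999) and Feuerverger and
Hall (1999). For $1\le j\le k$, let
$$
t_j=\log(n/j),\qquad x_j=L/t_j,\qquad
Z_j=jt_j\,(\log X_{n-j+1,n}-\log X_{n-j,n}).
$$
Unmarked sums run over $1\le j\le k$, and a bar denotes an average over this range.
The least-squares slope of a vector $(y_j)$ on $(x_j)$ is
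$$
S(y)=\frac1D\sum(x_j-\bar x)y_j,\qquad\text{where } D=\sum(x_j-\bar x)^2 .
$$
Their estimators of $b_n=b(L)$, $\theta$ and $x_{p_n}$ are
$$
\widehat b_n=S(Z),\qquad
\widehat\theta_n=\bar Z-\bar x\,\widehat b_n,\qquad
\widehat x_{p_n}=X_{n-k+1,n}\,\tau_n^{\widehat\theta_n}
\exp\bigl(\widehat b_nK_{\widehat\rho_n}(\tau_n)\bigr),
$$
where $\widehat\rho_n$ is an estimator of $\rho$ or a constant.

Theorem~1 of Diebolt et al.\ (2008b) asserts that $\log(\widehat x_{p_n}/x_{p_n})$
is asymptotically normal. Its proof takes three results from Diebolt et al.\ (2008a):
a regression approximation for the $Z_j$, expansions of the central moments of the
$x_j$, and a limit theorem for $\widehat\theta_n$. It then uses Lyapounov's theorem
twice more, an inequality of Drees (1998), and an argument of de Haan and Rootz\'en
(1993). We know of no other proof, and of no earlier correction. The closest result,
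by Gardes and Girard (2008), handles weighted sums of log-excesses through Mason's
(1981) theorem on $L$-statistics. It requires $\sqrt k/\log n\to0$, whereas this
ratio diverges in Diebolt et al.\ (2008b).

The printed statement cannot be proved, since it fails already for
$H^{-1}(x)=x+\sqrt x$. We prove the corrected statement with no added hypothesis, and
so obtain the printed one in every case where it is true. Two observations shorten
the proof. First, the fitted value $\widehat\theta_n+\widehat b_n$ has a negligible
error, so that only the slope $\widehat b_n$ needs a limit theorem. Second, the
weights $t_j(\bar x-x_j)$ in the slope are exactly affine in $\log(k/j)$. This gives
their variance at once, and lets a summation by parts remove the nonlinear remainder.
The device of linearizing about the expected exponential order statistics, in
R\'enyi's (1953) representation, is due to Chernoff et al.\ (1967). The use of
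Kolmogorov's inequality and the first estimate in (\ref{crude}) below follow Diebolt
et al.\ (2008a), but no result of the two papers of Diebolt et al.\ is assumed.

Section~\ref{asymp} contains the statements, Section~\ref{examples} the examples and
counterexamples, and Section~\ref{proofs} the proofs. The computations for the
examples are in the appendix.

\section{Limit law of the extreme quantile estimator}\label{asymp}

The centering comes from the slope of a sample without noise. Let $g=\log H^{-1}$
and $m_j=\sum_{i=j}^n1/i$, and define
$$
z_j=jt_j\bigl(g(m_j)-g(m_{j+1})\bigr),\qquad b_n^*=S(z).
$$
Put also
$$
a_n=\frac{\sqrt k}{L},\qquad \delta_n=a_n(b_n-b_n^*),\qquad
\kappa_n=\log\tau_n-K_{\widehat\rho_n}(\tau_n).
$$
The sequence $\delta_n$ is deterministic and depends only on $F$ and $(k_n)$.

\begin{theo}\label{main}
Let (\ref{model}), $(R_\ell(b,\rho))$ and (\ref{slow}) hold, and let
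$a_nb_n\to\lambda\in\mathbb R$.
\begin{description}
\item[(i)] If $\tau_n\to\infty$ and $|\widehat\rho_n-\rho|\log\tau_n=\OP(1)$, then
$$
\frac{a_n\log(\widehat x_{p_n}/x_{p_n})-\kappa_n\delta_n}{\log\tau_n}
\tod\cN(0,\theta^2).
$$
\item[(ii)] If $\tau_n\to\tau\in(1,\infty)$ and $\widehat\rho_n=\rho^\#<0$ is
constant, then
$$
a_n\log(\widehat x_{p_n}/x_{p_n})-\kappa_n\delta_n
\tod\cN\bigl(\lambda\mu(\tau),\theta^2\sigma^2(\tau)\bigr),
$$
where $\mu(\tau)=K_{\rho^\#}(\tau)-K_\rho(\tau)$ and
$\sigma(\tau)=\log\tau-K_{\rho^\#}(\tau)>0$.
\end{description}
In each case, the same limit holds without the term $\kappa_n\delta_n$ if and only
if $\delta_n\to0$.
\end{theo}

\noindent
Theorem~1 of Diebolt et al.\ (2008b) consists of (i) and (ii) without the term
$\kappa_n\delta_n$. When $\lambda=0$ it also assumes $a_n\to\infty$ and
$(\log k)^2/L\to0$, which are not needed here.

\begin{Remark}
The term is lost at the following point. The original argument approximates $Z_j$ by
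$(\theta+b_nx_j)f_j$, with standard exponential $f_j$ and an error $\oP(b_n)$, and
carries this error over to the least-squares estimators unchanged. See Section~7.5
of the arXiv version of Diebolt et al.\ (2008a), and the term $B_{5,k_n}$ in Diebolt
et al.\ (2008b). But $\sum|x_j-\bar x|/D$ is of order $L$, so the resulting error is
only $\oP(Lb_n)$.
\end{Remark}

\noindent
When $\ell$ is smooth, $\delta_n$ has a simple limit. Whenever $\ell$ is
differentiable, we write $\varepsilon(x)=x\ell'(x)/\ell(x)$.

\begin{coro}\label{smooth}
In the setting of Theorem~\ref{main}, suppose that $\ell$ is of class $C^2$ near
infinity and that $x\varepsilon'(x)/\varepsilon(x)\to\rho$. Then
$\delta_n\to\lambda(1+\rho)$. Hence, in cases (i) and (ii) respectively,
\begin{align*}
\frac{a_n}{\log\tau_n}\log(\widehat x_{p_n}/x_{p_n})
&\tod\cN\bigl(\lambda(1+\rho),\theta^2\bigr),\\
a_n\log(\widehat x_{p_n}/x_{p_n})
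&\tod\cN\bigl(\lambda\mu(\tau)+\lambda(1+\rho)\sigma(\tau),\,
\theta^2\sigma^2(\tau)\bigr).
\end{align*}
For such $\ell$, the printed conclusions hold if and only if $\lambda=0$ or
$\rho=-1$.
\end{coro}

\section{Examples and counterexamples}\label{examples}

{\bf Gamma and absolute Gaussian distributions.} Corollary~\ref{smooth} applies with
$\rho=-1$ to the Gamma distributions of shape $\alpha\ne1$ and to $|\cN(0,1)|$. The
printed theorem is therefore true for them.

\medskip\noindent
{\bf A smooth counterexample.} Let $H^{-1}(x)=x+\sqrt x$. This is the distribution
${\mathcal D}(1,0.5)$ from the simulations of Diebolt et al.\ (2008b).
Corollary~\ref{smooth} applies with $\theta=1$, $\rho=-1/2$ and $b(x)=-x^{-1/2}/2$.
The choice $k=\lfloor(\log n)^3\rfloor$ gives $\lambda=-1/2$ and $\delta_n\to-1/4$.
Take $\widehat\rho_n=\rho$. For $p_n=\exp(-(\log n)^2)$, the limit in case (i) is
$\cN(-1/4,1)$, while the printed one is $\cN(0,1)$. For $p_n=n^{-4}$, the limit in
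case (ii) has mean $-(\log4-1)/4$, while the printed mean is $0$.

\medskip\noindent
{\bf An oscillating counterexample.} Without a condition on $\varepsilon'$, even
$\lambda=0$ and $\rho=-1$ together are not enough. Let $\theta=1$, and define $\ell$
by $\ell=1$ on $(0,1]$ and
$$
\log\ell(x)=\int_1^x\frac{\log s+\sin s}{s^2}\,ds,\qquad x\ge1.
$$
With $k=\lfloor(\log n)^3\rfloor$, all the original hypotheses on $F$ and $k$ hold,
with $b(x)=(\log x)/x$, $\rho=-1$ and $\lambda=0$. However,
\begin{equation}\label{osc}
\delta_n=a_n\bigl(-\tfrac12\sin L+o(1)\bigr).
\end{equation}
Here $a_n\to\infty$, and $L$ tends to infinity by steps that tend to zero. So
$\delta_n$ is unbounded, and the normalized error is not tight. Thus no constant can
replace $\delta_n$ in Theorem~\ref{main}.

\section{Proofs}\label{proofs}

{\bf Proof of Theorem~\ref{main}.} We take $n$ large. All estimates involving $j$
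are uniform in $j$. By (\ref{slow}) and $a_nb_n\to\lambda$,
\begin{equation}\label{rates}
1/L=o(b_n),\qquad b_n=O(1/a_n).
\end{equation}
Hence $a_n=o(L)$, so $k=o(L^4)$ and $\log k=o(L)$. In particular, $t_j\sim L$ and
$x_j\to1$.

\medskip\noindent
{\it Step 1: weights, increments and order statistics.} Let $u_j=\log(k/j)=t_j-L$.
The Riemann sums $k^{-1}\sum u_j$ and $k^{-1}\sum u_j^2$ tend to $1$ and $2$. Since
$L(1-x_j)=x_ju_j$, we have $L(1-\bar x)\to1$. The weights
$$
v_j:=t_j(\bar x-x_j)=\bar x\,u_j-L(1-\bar x)
$$
therefore satisfy
\begin{equation}\label{weights}
|v_j|\le u_j+2,\qquad \sum v_j^2\sim k,\qquad D=\sum v_j^2/t_j^2\sim a_n^2 .
\end{equation}
Note also that $S$ vanishes on constant vectors and that, by Cauchy--Schwarz,
\begin{equation}\label{CS}
S(y)^2\le D^{-1}\sum y_j^2 .
\end{equation}

Let $h=\log\ell$. Evaluating $h(2wx)-h(wx)$ by $(R_\ell(b,\rho))$, once from the
point $wx$ and once from the point $x$, and using
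$K_\rho(2w)-K_\rho(w)=w^\rho K_\rho(2)$, gives the standard relation
\begin{equation}\label{RV}
b(wx)\sim w^\rho b(x)\quad\text{as }x\to\infty,\text{ uniformly in }w\in[1,2].
\end{equation}
As $K_\rho(w)\sim\log w$ for $w\to1$, it follows from $(R_\ell(b,\rho))$ and
(\ref{RV}) that
\begin{equation}\label{inc}
g(y)-g(x)=\bigl(\theta+b_n+o(b_n)\bigr)\log(y/x),
\end{equation}
uniformly for $x,y$ in any interval of length $o(L)$ containing $L$.

Write the observations as the images under $H^{-1}$ of a standard exponential sample
with ordered values $T_1\ge\dots\ge T_n$, so that $\log X_{n-j+1,n}=g(T_j)$.
R\'enyi's representation states that $T_j=\sum_{i=j}^nf_i/i$, where the $f_i$ are
independent and standard exponential. Thus $\mathbb ET_j=m_j$ and
$\operatorname{Var}T_j\le2/j$, and Kolmogorov's maximal inequality gives
$\max_j|T_j-m_j|=\OP(1)$. Since $m_{j+1}\le t_j\le m_j=m_{j+1}+1/j$,
\begin{equation}\label{loc}
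T_j=t_j+\OP(1),\qquad T_{j+1}=t_j+\OP(1)\qquad(1\le j\le k).
\end{equation}
So, with probability tending to one, all $T_j$ and $m_j$ with $j\le k+1$ lie within
$2\log k$ of $L$, where (\ref{inc}) applies. We work on this event.

\medskip\noindent
{\it Step 2: the slope.} We show that
\begin{equation}\label{clt}
\xi_n:=a_n(b_n^*-\widehat b_n)\tod\cN(0,\theta^2).
\end{equation}
By (\ref{inc}), there are constants $\eta_n\to0$ such that, for $j\le k+1$,
$$
L\bigl(g(T_j)-g(m_j)\bigr)=\theta(T_j-m_j)+R_j,\qquad |R_j|\le\eta_n|T_j-m_j| .
$$
Substituting this in the definitions of $\widehat b_n$ and $b_n^*$ gives the identity
\begin{equation}\label{lin}
LD\,(b_n^*-\widehat b_n)=\theta\sum v_j(f_j-1)+\sum jv_j(R_j-R_{j+1}).
\end{equation}
Summation by parts, with $v_0=0$, turns the last sum into
$$
\sum\bigl(v_j+(j-1)(v_j-v_{j-1})\bigr)R_j-kv_kR_{k+1}.
$$
For $j\ge2$ we have $(j-1)|v_j-v_{j-1}|=\bar x\,(j-1)\log\frac{j}{j-1}\le1$.
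Moreover, $\mathbb E|T_j-m_j|\le\sqrt{2/j}$. The last sum in (\ref{lin}) is therefore
bounded in absolute value by $\eta_n$ times a nonnegative variable of mean at most
$$
\sum(u_j+3)\sqrt{2/j}+2\sqrt{2k}
\le\sqrt{2k}\left(\int_0^1\frac{3-\log s}{\sqrt s}\,ds+2\right)=12\sqrt{2k},
$$
so it is $\oP(\sqrt k)$. By (\ref{weights}), $\max_j v_j^2/\sum v_j^2\to0$, and
Lindeberg's theorem gives $k^{-1/2}\sum v_j(f_j-1)\tod\cN(0,1)$. Since
$LD\sim a_n\sqrt k$, this proves (\ref{clt}).

\medskip\noindent
{\it Step 3: the fitted value.} The quantity $jt_j\log(T_j/T_{j+1})$ lies between
$f_jt_j/T_j$ and $f_jt_j/T_{j+1}$. By (\ref{loc}) and (\ref{rates}), it equals
$f_j(1+\oP(b_n))$. The same holds with $m_j,m_{j+1},1$ in place of
$T_j,T_{j+1},f_j$. Hence (\ref{inc}) gives
\begin{equation}\label{crude}
Z_j=\bigl(\theta+b_n+\oP(b_n)\bigr)f_j,\qquad z_j=\theta+b_n+o(b_n).
\end{equation}
As $\bar f=1+\OP(k^{-1/2})$, the first relation yields
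$\bar Z=\theta+b_n+\oP(1/a_n)$. The second, with (\ref{CS}) applied to
$y_j=z_j-\theta-b_n$, yields $b_n^*=o(Lb_n)$. Then $\widehat b_n=\oP(L/a_n)$ by
(\ref{rates}) and (\ref{clt}). Since $1-\bar x\sim1/L$,
\begin{equation}\label{fit}
\widehat\theta_n+\widehat b_n=\bar Z+(1-\bar x)\widehat b_n=\theta+b_n+\oP(1/a_n).
\end{equation}

\medskip\noindent
{\it Step 4: the quantile.} Set
$B_n=b_nK_{\widehat\rho_n}(\tau_n)-h(\tau_nL)+h(L)$. Since
$\log x_{p_n}=g(\tau_nL)$,
$$
\log(\widehat x_{p_n}/x_{p_n})=\bigl(g(T_k)-g(L)\bigr)
+(\widehat\theta_n+\widehat b_n-\theta-b_n)\log\tau_n
+\kappa_n(b_n-\widehat b_n)+B_n .
$$
The first term is $\OP(1/L)=\oP(1/a_n)$, by (\ref{inc}), (\ref{loc}) and $t_k=L$.
With (\ref{fit}) and $\liminf\tau_n>1$, we obtain
\begin{equation}\label{final}
a_n\log(\widehat x_{p_n}/x_{p_n})=\kappa_n(\xi_n+\delta_n)+a_nB_n+\oP(\log\tau_n).
\end{equation}

In case (i), $\widehat\rho_n\to\rho$ in probability, so
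$0\le K_{\widehat\rho_n}(\tau_n)\le2/|\rho|$ with probability tending to one. Thus
$\kappa_n/\log\tau_n\to1$ in probability. Fix $q\in(2^\rho,1)$. For large $x$, we have
$|b(2x)|\le q|b(x)|$ by (\ref{RV}), and $|h(wx)-h(x)|\le|b(x)|$ for $w\in[1,2]$
because $K_\rho(2)<1$. Summing over $x=L,2L,4L,\dots$ gives
$|h(\tau_nL)-h(L)|\le|b_n|/(1-q)$. Hence $a_nB_n=\OP(1)$, and (i) follows from
(\ref{clt}) and (\ref{final}).

In case (ii), $\kappa_n\to\sigma(\tau)>0$, and $a_nB_n\to\lambda\mu(\tau)$ by
$(R_\ell(b,\rho))$. So (ii) follows from the same two relations.

Finally, in both cases (\ref{final}) and Slutsky's lemma show that the convergence
without $\kappa_n\delta_n$ is equivalent to $\xi_n+\delta_n\tod\cN(0,\theta^2)$. As
$\delta_n$ is deterministic, (\ref{clt}) shows that this holds if and only if
$\delta_n\to0$. \hfill$\square$

\bigskip\noindent
{\bf Proof of Corollary~\ref{smooth}.} Letting $w\downarrow1$ in $(R_\ell(b,\rho))$
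shows that $\varepsilon\sim b$. In particular, $\varepsilon(x)=O(1)$ and
$\varepsilon'(x)=O(1/x)$. Since $xg'(x)=\theta+\varepsilon(x)$, these two bounds give
$g''(x)=O(x^{-2})$. Now $z_j/t_j$ is the mean of $g'$ over $[m_{j+1},m_j]$, an
interval of length $1/j$ containing $t_j$. Hence
$z_j=\theta+\varepsilon(t_j)+O(1/(jL))$, and (\ref{CS}) gives
\begin{equation}\label{bstar}
b_n^*=S\bigl((\varepsilon(t_j))_j\bigr)+O\bigl(1/(a_nL)\bigr).
\end{equation}
The slope $S(y)$ is the average of the quotients $(y_i-y_j)/(x_i-x_j)$, $i<j$, with
weights proportional to $(x_i-x_j)^2$. Here $\varepsilon(t_j)=\varepsilon(L/x_j)$, and
the derivative of $x\mapsto\varepsilon(L/x)$ is $-\rho b_n(1+o(1))$, uniformly on
$[x_1,1]$. By the mean value theorem, the slope in (\ref{bstar}) is
$-\rho b_n(1+o(1))$. So $\delta_n\to\lambda(1+\rho)$, and Theorem~\ref{main} gives the
two limits. \hfill$\square$

\section*{Appendix}

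We verify the claims of Section~\ref{examples}. In each example, $\varepsilon\sim b$
and $b$ is a constant multiple of $x^\rho$ or $x^\rho\log x$. Then
$\varepsilon(sx)\sim s^\rho b(x)$ uniformly in $s\in[1,A]$, and $(R_\ell(b,\rho))$
follows from $h(wx)-h(x)=\int_1^w\varepsilon(sx)\,ds/s$. Condition (\ref{slow}) is
clear in each case.

For the Gamma distribution we may take unit scale, since $\varepsilon$ does not depend
on the scale. Let $J(y)=\int_0^\infty(1+s/y)^{\alpha-1}e^{-s}\,ds$. Then
$1-F(y)=y^{\alpha-1}e^{-y}J(y)/\Gamma(\alpha)$, with $J(y)=1+O(1/y)$ and
$J'(y)=O(y^{-2})$. Hence $H'=1/J$, $H(y)=y+(1-\alpha)\log y+O(1)$, $\theta=1$, and
$$
\varepsilon(H(y))=\frac{H(y)J(y)}{y}-1\sim(1-\alpha)\frac{\log y}{y}.
$$
Differentiating the equality gives
$\varepsilon'(H(y))/J(y)=-\varepsilon(H(y))/y+O(y^{-2})$, so that
$x\varepsilon'(x)/\varepsilon(x)\to-1$. The law $|\cN(0,1)|$ is that of $\sqrt{2G}$,
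with $G$ Gamma of shape $1/2$, and this transformation halves $\theta$ and
$\varepsilon$.

For $H^{-1}(x)=x+\sqrt x$ we have $\varepsilon(x)=-1/(2+2\sqrt x)$, so that
$x\varepsilon'(x)/\varepsilon(x)\to-1/2$.

In the oscillating example, $\varepsilon(x)=(\log x+\sin x)/x\ge0$ for $x>1$. So
$x\ell(x)$ is continuous and increasing, and defines a distribution. Since
$\varepsilon(x)=O(1)$ and $\varepsilon'(x)=O(1/x)$, relation (\ref{bstar}) still
holds. The part $(\log x)/x$ contributes $O(b_n)$ to the slope, by the argument
following (\ref{bstar}). By (\ref{weights}), the part $(\sin x)/x$ contributes
$$
-\sum\frac{v_j\sin t_j}{Dt_j^2}
=-\operatorname{Im}\Bigl(e^{iL}\,\frac1k\sum(u_j-1)e^{iu_j}\Bigr)+o(1).
$$
By dominated convergence, the average tends to
$\int_0^\infty(u-1)e^{(i-1)u}\,du=-1/2$. Thus $b_n^*=\frac12\sin L+o(1)$, which
proves (\ref{osc}).

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
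\setlength{\itemsep}{0pt}}
\item Beirlant, J., Dierckx, G., Goegebeur, Y., Matthys, G. (1999). Tail index
estimation and an exponential regression model. {\it Extremes} {\bf 2}, 177--200.
\item Beirlant, J., Teugels, J., Vynckier, P. (1996). {\it Practical Analysis of
Extreme Values}. Leuven University Press.
\item Chernoff, H., Gastwirth, J.L., Johns, M.V. (1967). Asymptotic distribution of
linear combinations of functions of order statistics with applications to estimation.
{\it Ann. Math. Statist.} {\bf 38}, 52--72.
\item Diebolt, J., Gardes, L., Girard, S., Guillou, A. (2008a). Bias-reduced
estimators of the Weibull tail-coefficient. {\it Test} {\bf 17}, 311--331.
arXiv:1103.6172.
\item Diebolt, J., Gardes, L., Girard, S., Guillou, A. (2008b). Bias-reduced extreme
quantile estimators of Weibull tail-distributions. {\it J. Statist. Plann. Inference}
{\bf 138}, 1389--1401. Cited in the version arXiv:1103.6204.
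\item Drees, H. (1998). On smooth statistical tail functionals. {\it Scand. J.
Statist.} {\bf 25}, 187--210.
\item Feuerverger, A., Hall, P. (1999). Estimating a tail exponent by modelling
departure from a Pareto distribution. {\it Ann. Statist.} {\bf 27}, 760--781.
\item Gardes, L., Girard, S. (2005). Estimating extreme quantiles of Weibull
tail-distributions. {\it Comm. Statist. Theory Methods} {\bf 34}, 1065--1080.
\item Gardes, L., Girard, S. (2008). Estimation of the Weibull tail-coefficient with
linear combination of upper order statistics. {\it J. Statist. Plann. Inference}
{\bf 138}, 1416--1427. arXiv:1103.5894.
\item Gardes, L., Girard, S. (2013). Estimation de quantiles extr\^emes pour les lois
\`a queue de type Weibull: une synth\`ese bibliographique. {\it J. Soc. Fran\c caise
Statist.} {\bf 154}(2), 98--118.
\item de Haan, L., Rootz\'en, H. (1993). On the estimation of high quantiles. {\it J.
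Statist. Plann. Inference} {\bf 35}, 1--13.
\item Mason, D.M. (1981). Asymptotic normality of linear combinations of order
statistics with a smooth score function. {\it Ann. Statist.} {\bf 9}, 899--908.
\item R\'enyi, A. (1953). On the theory of order statistics. {\it Acta Math. Acad.
Sci. Hungar.} {\bf 4}, 191--231.
\end{list}}

\end{document}
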